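# The Cost of Training Ergodic Generative Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Ergodic Generative Flows (EGFs) sample a distribution by choosing, at each step, among finitely many simple moves. On a torus of any dimension, frozen random translations are ergodic, hence universal. We determine what this universality is worth, in sampling time and in training time. First, with $p\ge3$ random translations and their inverses, the optimal expected number of moves for exact sampling is comparable to $\|f_{\rm term}-f_{\rm init}\|_{p/(p-1)}$, with constants independent of the dimension. Two translations are not enough. Second, every autoregressive target has a flow of polynomial size with polynomially many steps. Third, these flows cannot be found efficiently. Under the Learning With Errors assumption, the output of any polynomial-time training method in dimension $d$ is indistinguishable from a law with at most $d^{c}$ nats of information, for every $c>0$. Up to quantum reductions, training on any one informative target is equivalent to training on all autoregressive targets, and to solving worst-case lattice problems. If present lattice algorithms are near-optimal, an autoregressive target with $\Theta(d)$ detectable nats has total cost $R$ and sampling time $T$ tied by $\log R\cdot\log T=\widetilde\Theta(d)$. The barrier persists under dimension-free exponential mixing.

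## 1. Introduction

A Generative Flow Network (GFN) spends computation on training so that sampling becomes cheap (Bengio et al., 2021). A theory of such a method has to answer three questions. Does a flow with short trajectories exist? Can a small model represent it? Can training find it?

Brunswic et al. (2025) introduced EGFs to make flow matching tractable on manifolds, and proved that ergodicity of the moves makes them universal. Their experiments are two-dimensional and use moves drawn at random, often translations. They point out that a frozen random translation is ergodic in every dimension, and they name the passage to high dimension as the main open issue. They ask how many moves are needed, and they expect control of $L^2$-mixing to improve training. Brunswic (2026) has since bounded training rates on finite graphs by a mixing constant.

We answer the three questions for random translations of $\mathbb T^d$. The first two answers are positive and the third is negative.

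The uniform law on $[0,\frac12)^d$ shows the contrast. With $d$ random translations it has an exact flow that makes at most $9d$ moves on average. With $O(d\log d)$ translations it has an accurate flow of polynomial size. Yet a polynomial-time method that brings even a third of its samples into this cube would break lattice cryptography. The same holds for every target that an efficient classifier separates sharply from noise, whatever the loss, architecture or optimizer.

The reason is that an efficient observer cannot see ergodicity. Random translations are indistinguishable from translations lying very close to a hidden subtorus of low dimension, and no policy can leave a coset of that subtorus quickly.

**Main contributions:**

1. We find the optimal sampling time of every target up to dimension-free constants, and characterize the targets that can be sampled exactly (Theorem 3.2).
2. We build small flows for all autoregressive targets from one call to a lattice solver (Theorem 3.4).
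3. We bound the information that any efficient training can put into the samples (Theorem 3.6). This yields an equivalence with worst-case lattice problems (Theorem 3.7) and a nearly tight trade-off between training and sampling (Corollary 3.8).

## 2. Preliminaries: Flows and Lattices

The state space is $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with Lebesgue measure $\lambda$ and the $\ell^\infty$ distance. Logarithms are natural.

The moves are volume-preserving diffeomorphisms $\Phi_1,\dots,\Phi_p$ and their inverses. An EGF consists of a policy choosing among them and an outflow $f^*_\rightarrow\ge0$. Its sampler draws $s_1$ from $f_{\rm init}$. At a state $s$ it stops with probability $f_{\rm term}/(f_{\rm term}+f^*_\rightarrow)$, and otherwise follows the policy. It returns $s_\tau$ after $\tau-1$ moves.

We encode an EGF by a *signed flow* $F=(F_1,\dots,F_p)\in L^1(\lambda)^p$. The mass sent along $\Phi_i$ is $F_i^+$, and the mass sent along $\Phi_i^{-1}$ is $F_i^-\circ\Phi_i^{-1}$. The outflow is the sum of these masses and the policy is proportional to them. Outflow minus inflow, and total outflow, are then
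$$\operatorname{div}F=\sum_i\big(F_i-F_i\circ\Phi_i^{-1}\big),\qquad \|F\|=\sum_i\|F_i\|_1 .$$

**Theorem 2.1** (Brunswic et al., 2024; 2025, Section 3.2 and Appendix C). *Let $f_{\rm init},f_{\rm term}$ be probability densities and put $\Delta=f_{\rm init}-f_{\rm term}-\operatorname{div}F$. If $\|\Delta\|_1\le\varepsilon$, the sampler stopped by $f_{\rm term}+\Delta^+$ has $\mathbb E\tau\le1+\varepsilon+\|F\|$, and its output is within $\varepsilon$ of $f_{\rm term}\lambda$ in total variation.*

The problem $\mathrm{SIVP}_\gamma$ asks, given a lattice of rank $n$, for $n$ independent lattice vectors whose maximal length is within a factor $\gamma$ of the least possible.

Let $\chi_k$ be the centered Gaussian of variance $k$, rounded to an integer and conditioned on $[-k,k]$. *Learning With Errors* (LWE) asks to distinguish $(A,As+e)$ from $(A,y)$. Here $A\in\mathbb Z_q^{p\times k}$ and $y\in\mathbb Z_q^p$ are uniform, and the entries of $s$ and $e$ are independent with law $\chi_k$. We write $\mathrm{Adv}_{k,q}(R)$ for the best advantage of a randomized circuit of size $R$.

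**Theorem 2.2.**

(a) (Regev, 2009; Applebaum et al., 2009; Peikert et al., 2017.) *Let $q\ge k^2$ be a power of two, polynomial in $k$. Polynomial-size circuits, classical or quantum, with inverse-polynomial LWE advantage yield polynomial-size quantum circuits for worst-case $\mathrm{SIVP}_\gamma$ in rank $k$, with $\gamma=\widetilde O(q\sqrt k)$.*

(b) (Schnorr, 1987; Ajtai et al., 2001; see Micciancio & Goldwasser, 2002.) *For $2\le\beta\le n$, $\mathrm{SIVP}_\gamma$ with $\gamma=\sqrt n\,\beta^{O(n/\beta)}$ can be solved in time $2^{O(\beta)}$ times a polynomial in the input length.*

The *LWE assumption* is that the circuits in (a) have negligible advantage.

The existing theory of EGFs leaves three gaps.

**Limitation ①:** Ergodicity gives approximate flows with no bound on their sampling time. Translations of a torus never have a spectral gap, so the mixing theory does not supply one.

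**Limitation ②:** The outflow is only known to be measurable, so the size of a model for it is uncontrolled.

**Limitation ③:** It is unknown whether short trajectories, a small model and fast mixing together allow training in time polynomial in $d$.

## 3. Random Translations for Sampling and Training

**Definition 3.1.** The *random translation family* of rank $p$ has the $2p$ moves $s\mapsto s\pm\theta_i$, where $\theta_1,\dots,\theta_p$ are independent, uniform on $\mathbb T^d$, and frozen. The policy and the outflow may depend on $\theta$. For $z\in\mathbb Z^p$ we write $z\cdot\theta=\sum_i z_i\theta_i$.

Sections 3.1, 3.2 and 3.3 treat the three limitations in order. The proofs are in the appendices.

### 3.1. Exactness From Transience

For $g\in L^1$ of mean zero, let
$$W_\theta(g)=\inf\{\|F\|:\operatorname{div}F=g\}.$$
When $g=f_{\rm init}-f_{\rm term}$, this is the least expected number of moves of an exact sampler, even one with memory (Lemma A.2).

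**Theorem 3.2** (Sampling time). *Let $d\ge1$, $p\ge3$ and $p'=p/(p-1)$. There is $c_p>0$, depending only on $p$, such that every $g\in L^1$ of mean zero satisfies*
$$c_p\|g\|_{p'}\ \le\ \mathbb E_\theta W_\theta(g)\ \le\ 3p\,\|g\|_{p'} .$$
*If $g\notin L^{p'}$, then $W_\theta(g)=\infty$ almost surely. For $p\le2$ there is a continuous positive density $f$ with $W_\theta(1-f)=\infty$ almost surely.*

Thus, from a uniform start, three random translations sample a target exactly in finite expected time if and only if its density is in $L^{3/2}$. The threshold between two and three is the one in Pólya's recurrence theorem.

From now on $f_{\rm init}=1$. Since $\|f-1\|_{p'}\le1+\|f\|_\infty^{1/p}$, a uniform law on a set of volume $e^{-I}$ needs at most $6p\,e^{I/p}$ moves on average. If $I\ge3p$, every choice of $p$ translations needs at least $p\,e^{I/p}/8$ (Lemma A.3). On these targets, optimizing the translations gains at most a constant factor in sampling time.

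### 3.2. Small Flows From Short Words

**Definition 3.3.** A *cell* is a dyadic cube of side $2^{-b}$, described by $bd$ bits. A *$b$-bit target* has a density that is constant on cells. It is *autoregressive of size $S$* if, for some order of the bits, a circuit of size $S$ outputs the conditional probability of each bit given the earlier ones.

By Theorem 3.2 with $p=bd\ge3$, each $b$-bit target has exact flows with at most $9bd$ moves on average. These flows may be expensive to evaluate. The next theorem gives cheap ones.

**Theorem 3.4** (Small flows). *Let $0<\varepsilon<1$ and $\eta=\varepsilon/(bd^22^{b+1})$. In each case below, the following holds with probability at least $1-2^{1-d}$ over $\theta$. Every autoregressive target of size $S$ has an EGF with total variation error at most $\varepsilon$ and $\mathbb E\tau\le2+bd\ell$, whose policy and outflow are evaluated in $\mathrm{poly}(S,b,d,\ell)$ operations.*

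(a) *If $p\ge\lceil d\log_2(2/\eta)\rceil$, one may take $\ell=\lceil d\log_2(2/\eta)\rceil$.*

(b) *If $p\ge d$, one may take $\ell=O(\gamma^2d^{7/2}/\eta)$, and the flow is found in polynomial time from one call to $\mathrm{SIVP}_\gamma$ in rank $2d$.*

### 3.3. Computational Non-Ergodicity

We model training and sampling together as a single computation. Put $\delta=2^{-b}/(8d)$.

**Definition 3.5.** An *$(R,T)$-procedure* is a randomized circuit of size $R$ that reads digits of $\theta$ and of a uniform point $s_1$, and returns a cell. On every input, this cell must lie within $\delta$ of a point reachable from $s_1$ in at most $T$ moves. Its *output law* is taken over $\theta$, $s_1$ and its coins. A *test* is a set of cells recognized by a circuit.

Any training algorithm, followed by one run of its sampler cut off after $T$ moves, is a procedure. The circuit may contain arbitrary knowledge of the target, such as a dataset, the reward or a perfect generative model. The policy may use memory and search. The slack $\delta$ absorbs rounding.

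#### 3.3.1. Master Theorem

**Theorem 3.6.** *Let $1\le k<d$, let $q\ge(k+1)T/\delta$ be a power of two, and put*
$$K=1+k\log(4d\,2^bk^2).$$
*For every $(R,T)$-procedure with output law $\mu$, there is a law $\nu\le e^K\lambda$ on cells such that every test $A$ of size at most $R$ satisfies*
$$|\mu(A)-\nu(A)|\le d\cdot\mathrm{Adv}_{k,q}\big(O(R)+\mathrm{poly}(p,d,\log q)\big).$$

Take $b=O(\log d)$, polynomial $p,R,T$, and $k=\lceil d^{c/2}\rceil$ with $0<c<1$. Under the LWE assumption, the samples are then indistinguishable from a law with $\mathrm{KL}(\nu\|\lambda)\le d^c$. The optimal flows of Section 3.1 reach the maximal value $bd\log2$.

#### 3.3.2. Equivalence With Lattice Problems

Consider families $(\kappa_d)$ of $b$-bit targets with $b=O(\log d)$.

- A family is *informative* if, for some $c>0$, there are polynomial-size tests with $\kappa_d(A_d)\ge2/3$ and $\lambda(A_d)\le e^{-d^c}$ for large $d$.
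- A family is *trainable* if, for some polynomial $p,R,T$, there are procedures whose output laws are within $1/3$ of $\kappa_d$ in total variation for large $d$.

The powers of any fixed non-uniform law are informative. So is any target whose density is efficiently computable and exceeds $e^{d^c}$ on two thirds of its mass. In imitation learning, the test can be any classifier that tells data from noise with that false-positive rate.

**Theorem 3.7.** *Allow all circuits to be quantum. The following are equivalent.*

1. *For some polynomial $\gamma$, worst-case $\mathrm{SIVP}_\gamma$ has polynomial-size circuits.*
2. *Some informative family is trainable.*
3. *Every autoregressive family of polynomial size is trainable.*

For a quantitative form we use the *strong LWE assumption*: there is $c>0$ such that $\mathrm{Adv}_{k,q}(e^{ck/\log q})\le e^{-ck/\log q}$ for all large $k$ and all powers of two $q\ge k^2$. It says that lattice reduction is close to the best attack.

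**Corollary 3.8** (Training against sampling). *Let $b=O(\log d)$.*

(a) *Assume strong LWE and $R\ge\max(pd,T)$. If an $(R,T)$-procedure passes a test of size $R$ and volume $e^{-I}$ with probability at least $1/3$, then*
$$I=O\big(\log R\cdot\log(dT)\cdot\log d\big).$$

(b) *Let $p\ge d$ and $\sqrt{d\log d}\le\beta\le d$. Every autoregressive family of polynomial size is sampled to any fixed accuracy with $\log R=O(\beta)$ and $\log T=O(d\log d/\beta)$.*

When $I=\Theta(d)$, the two bounds on $\log R\cdot\log(dT)$ agree up to a factor $\log^2d$. Polynomial sampling time then costs $e^{\widetilde\Theta(d)}$ in training, and the least total cost is $e^{\widetilde\Theta(\sqrt d)}$.

#### 3.3.3. Fast Mixing and Four Moves

A fixed-point implementation runs on the grid $\mathbb G_q=(q^{-1}\mathbb Z/\mathbb Z)^d$. There, random translations mix very well.

**Corollary 3.9.** *Let $q$ be as in Theorem 3.6 and $p\ge8d(1+\log q)$. Draw $\theta_i$ and $s_1$ uniformly from $\mathbb G_q$. With probability at least $1-2^{2-d}$:*

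- *the uniform policy has norm at most $1/2$ on mean-zero functions in $L^2(\mathbb G_q)$;*
- *every autoregressive target of size $S$ has an exact flow of size $\mathrm{poly}(S,b,d,p)$ with $\mathbb E\tau\le1+bdp$.*

*Theorem 3.6 nevertheless holds unchanged.*

Under LWE, no general guarantee can therefore bound the cost of training to a given polynomial sampling time by a polynomial in the dimension, the mixing constant of the uniform policy, and the size and length of an exact flow.

The barrier also appears with four affine moves. Let $n\ge2$ be a power of two, $m\ge2$ a constant and $d=mn$. With $\mathcal R=\mathbb Z[X]/(X^n+1)$, identify $\mathbb T^d$ with $((\mathcal R\otimes\mathbb R)/\mathcal R)^m$. Multiplication by $X$ is a signed permutation matrix $J\in\mathrm{SL}_d(\mathbb Z)$. *Ring-LWE* (Lyubashevsky et al., 2010) asks to distinguish $(a,as+e)$ from uniform, where $a\in\mathcal R/q\mathcal R$ is uniform and $s,e$ have independent coefficients of law $\chi_n$.

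**Corollary 3.10.** *Take the moves $J^{\pm1}$ and $s\mapsto s\pm\theta$, for one uniform $\theta$. The conclusion of Theorem 3.4 holds with $\ell=O(n(2/\eta)^m)$. Theorem 3.6 holds with $k=n$, with $K+\log(2n)$ in place of $K$, and with the Ring-LWE advantage.*

For $b=\lceil\log_2d\rceil$ and fixed $\varepsilon$, polynomial-size flows thus exist for all autoregressive families of polynomial size. If Ring-LWE is hard, efficient training reaches only a fraction $O(1/m)$ of the maximal information.

## 4. Related Work

The link between total flow, trajectory length and optimal transport on graphs is developed by Morozov et al. (2026) and Maksimov et al. (2026). Lemma A.2 is its continuous form, and Theorem 3.2 evaluates the resulting cost. Brunswic (2026) and Hu et al. (2026) prove convergence of GFN training on finite graphs. These results are compatible with ours, since $\mathbb G_q$ has exponentially many states and we count operations.

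Meisters & Schmidt (1972) proved that every mean-zero function in $L^2(\mathbb T)$ is a sum of three translation differences of $L^2$ functions, and that two do not suffice. Bourgain (1986) extended the positive result to $L^r$, $1<r<\infty$, with a number of terms depending on $r$. Both use random translations. Sampling time is an $L^1$ norm of the flow. For this norm, Theorem 3.2 identifies the exact space of data, gives two-sided bounds, and shows that two translations fail even on continuous data. The dimension threshold and the exponent $p'$ have counterparts in random matching and gravitational allocation (Ajtai et al., 1984; Chatterjee et al., 2010), where full independence is available. The unit flow we use comes from Pólya's urn (Levin & Peres, 2010). Flows along translation orbits also underlie Borel circle squaring (Marks & Unger, 2017).

Steering into a small box by random translations is a version of the short integer solution problem of Ajtai (1996). Vafa & Vaikuntanathan (2025) obtain related hardness for number partitioning. Our small flows use short lattice vectors as a trapdoor, as in Gentry et al. (2008).

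Theorem 3.6 uses the lossy-mode technique of Peikert & Waters (2008) and Goldwasser et al. (2010). The idea that lossiness keeps the outputs of a function away from arbitrary sparse sets appears in Zhandry (2016). Here short secrets make the hidden subtorus easy to cover, which removes $q$ from $K$ and gives the nearly tight trade-off.

Earlier hardness results for distribution learning construct hard targets (Kearns et al., 1994; Bruna et al., 2021). Ours applies to every informative target, including those that are known and trivial to sample directly.

## 5. Limitations and Future Work

First, the lower bounds on training rest on lattice assumptions. Theorem 3.7 shows that some such assumption is necessary.

Second, they concern frozen moves that are isometries of the torus. Freely trained translations escape them, since they can align with the coordinate axes. Hyperbolic linear parts amplify the distance to the hidden subtorus, so our argument does not cover general affine toroidal families. It does not cover random rotations of spheres either.

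Lastly, the flows of Theorem 3.4 are circuits rather than networks of a prescribed architecture, and their sampling time is roughly quadratic in $d$. We do not know whether small flows can attain the optimal time of Theorem 3.2. We report no experiments.

## 6. Conclusion

Random translations give EGFs exact sampling, short trajectories and small models in every dimension. Training them on any informative target is nevertheless as hard as worst-case lattice problems. In high dimension, moves have to be chosen so that useful compositions can be found, and neither ergodicity nor mixing ensures this.

## Impact Statement

This work is theoretical. It gives no new attack on any cryptographic system.

## References

- Ajtai, M. Generating hard instances of lattice problems. *STOC*, 1996.
- Ajtai, M., Komlós, J., Tusnády, G. On optimal matchings. *Combinatorica*, 1984.
- Ajtai, M., Kumar, R., Sivakumar, D. A sieve algorithm for the shortest lattice vector problem. *STOC*, 2001.
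- Alon, N., Roichman, Y. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 1994.
- Applebaum, B., Cash, D., Peikert, C., Sahai, A. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *CRYPTO*, 2009.
- Bengio, E., Jain, M., Korablyov, M., Precup, D., Bengio, Y. Flow network based generative models for non-iterative diverse candidate generation. *NeurIPS*, 2021.
- Bourgain, J. Translation invariant forms on $L^p(G)$ $(1<p<\infty)$. *Ann. Inst. Fourier*, 1986.
- Bruna, J., Regev, O., Song, M. J., Tang, Y. Continuous LWE. *STOC*, 2021.
- Brunswic, L. Universality and convergence of generative flows. arXiv:2610.05490, 2026.
- Brunswic, L., et al. A theory of non-acyclic generative flow networks. *AAAI*, 2024.
- Brunswic, L. M., Clemente, M., Yang, R. H., Sigal, A., Rasouli, A., Li, Y. Ergodic generative flows. *ICML*, 2025.
- Chatterjee, S., Peled, R., Peres, Y., Romik, D. Gravitational allocation to Poisson points. *Ann. of Math.*, 2010.
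- Gentry, C., Peikert, C., Vaikuntanathan, V. Trapdoors for hard lattices and new cryptographic constructions. *STOC*, 2008.
- Goldwasser, S., Kalai, Y., Peikert, C., Vaikuntanathan, V. Robustness of the learning with errors assumption. *ICS*, 2010.
- Hu, R., Chen, Y., Li, Z., Huang, L. Towards understanding the training of GFlowNets: a theoretical perspective. arXiv:2610.13711, 2026.
- Kearns, M., et al. On the learnability of discrete distributions. *STOC*, 1994.
- Levin, D., Peres, Y. Pólya's theorem on random walks via Pólya's urn. *Amer. Math. Monthly*, 2010.
- Lyubashevsky, V., Peikert, C., Regev, O. On ideal lattices and learning with errors over rings. *EUROCRYPT*, 2010.
- Maksimov, I., Morozov, N., Belomestny, D., Samsonov, S. Your GFlowNet secretly learns an optimal transport plan. arXiv:2606.06272, 2026.
- Marks, A., Unger, S. Borel circle squaring. *Ann. of Math.*, 2017.
- Meisters, G., Schmidt, W. Translation-invariant linear forms on $L^2(G)$ for compact abelian groups $G$. *J. Funct. Anal.*, 1972.
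- Micciancio, D., Goldwasser, S. *Complexity of Lattice Problems*. Kluwer, 2002.
- Morozov, N., Maksimov, I., Tiapkin, D., Samsonov, S. Learning shortest paths with generative flow networks. arXiv:2603.01786, 2026.
- Peikert, C., Regev, O., Stephens-Davidowitz, N. Pseudorandomness of Ring-LWE for any ring and modulus. *STOC*, 2017.
- Peikert, C., Waters, B. Lossy trapdoor functions and their applications. *STOC*, 2008.
- Regev, O. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 2009.
- Schnorr, C. P. A hierarchy of polynomial time lattice basis reduction algorithms. *Theoret. Comput. Sci.*, 1987.
- Vafa, N., Vaikuntanathan, V. Symmetric perceptrons, number partitioning and lattices. *STOC*, 2025.
- Wiener, N. The ergodic theorem. *Duke Math. J.*, 1939.
- Zhandry, M. The magic of ELFs. *CRYPTO*, 2016.

## Appendix A. Fundamentals of Signed Flows

**Lemma A.1** (Routing). *If $w$ is a composition of $\ell$ moves and $g\in L^1$, then $g-g\circ w^{-1}=\operatorname{div}F$ for a flow $F$ made of $\ell$ signed, transported copies of $g$. In particular $\|F\|\le\ell\|g\|_1$.*

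*Proof.* For $w=\Phi_i$ take $F_i=g$. For $w=\Phi_i^{-1}$ take $F_i=-g\circ\Phi_i$. The general case telescopes. ∎

**Lemma A.2.** *$W_\theta(f_{\rm init}-f_{\rm term})$ is the infimum of $\mathbb E(\tau-1)$ over exact EGFs, and also over all exact samplers that use the moves.*

*Proof.* By Theorem 2.1 with $\varepsilon=0$, a flow $F$ gives an exact EGF with $\mathbb E(\tau-1)\le\|F\|$.

Conversely, take an exact sampler with $\mathbb E\tau<\infty$. Let $u_i^\pm$ be the expected occupation measure of the states from which it applies $\Phi_i^{\pm1}$. These measures have densities, since every state lies in the countable orbit of $s_1$. Put $F_i=u_i^+-u_i^-\circ\Phi_i$. Telescoping along the trajectory gives $\operatorname{div}F=f_{\rm init}-f_{\rm term}$, and $\|F\|\le\mathbb E(\tau-1)$. ∎

**Lemma A.3.** *For all $\theta$ and all densities $f$, one has $\mathrm{KL}(f\lambda\|\lambda)\le p\log\big(2e(1+W_\theta(1-f)/p)\big)$.*

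*Proof.* Write the output of an exact sampler as $s_1+Z\cdot\theta$, with $|Z|_1\le\tau-1$. Given $Z=z$, its density is at most $1/\mathbb P(Z=z)$. By convexity, the divergence is at most the entropy $H(Z)$. An integer variable with mean absolute value $a$ has entropy at most $\log(2e(1+a))$. Sum over the coordinates and use concavity. ∎

We also use two facts throughout.

**Pairwise independence.** Let $x$ be uniform and independent of $\theta$. For $z\ne0$, the point $z\cdot\theta$ is uniform. Hence the points $x+z\cdot\theta$, $z\in\mathbb Z^p$, are uniform and pairwise independent.

**Zero-one law.** The sets $\{\theta:W_\theta(g)<t\}$ are projections of Borel sets, so they are Lebesgue measurable. By Lemma A.1, finiteness of $W_\theta(g)$ depends only on the group generated by $\theta$. It is therefore invariant under the action of $\mathrm{SL}_p(\mathbb Z)$ on $(\mathbb T^d)^p$. For $p\ge2$ this action is ergodic, because every nontrivial character has an infinite orbit. So $\mathbb P(W_\theta(g)<\infty)\in\{0,1\}$.

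## Appendix B. Sampling Time Theorem

Probabilities are over $(x,\theta)$, and $X=g(x)$.

### B.1. Upper Bound

Normalize $\|g\|_{p'}=1$. Let $m_n=\binom{n+p-1}{p-1}$ be the number of $z\in\mathbb N^p$ with $|z|_1=n$. For such $z$, put
$$G_i(z)=\frac{z_i+1}{(n+p)\,m_n}.$$
View $G_i(z)$ as a flow from $z$ to $z+e_i$. The outflow at $z$ is $1/m_n$. For $n\ge1$, the inflow is $n/((n+p-1)m_{n-1})=1/m_n$. Hence, with $X_z=g(x-z\cdot\theta)$, the flow
$$F_i^{N}(x)=\sum_{|z|_1<N}G_i(z)X_z\qquad\text{has}\qquad \operatorname{div}F^N=g-\frac1{m_N}\sum_{|z|_1=N}X_z .$$
The last average tends to $0$ in $L^1$, by the law of large numbers for pairwise independent variables. It remains to show that $F^N$ converges in $L^1(dx\,d\theta)$, with expected norm at most $3p$.

From $m_n=\prod_{j=1}^{p-1}(1+n/j)$ we get
$$n+p-1\le(p-1)\,m_n^{1/(p-1)}.\tag{1}$$
For $|z|_1=n$, write $X_z=X_z'+X_z''$, where $X'_z$ and $X''_z$ are the centered versions of $X_z\mathbf 1_{|X_z|>m_n}$ and $X_z\mathbf 1_{|X_z|\le m_n}$.

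*Large values.* By (1), at most $(p-1)y^{1/(p-1)}$ indices $n$ have $m_n<y$. So
$$\sum_{i,z}G_i(z)\,\mathbb E|X'_z|\le2\sum_n\mathbb E\big[|X|\mathbf 1_{|X|>m_n}\big]\le2(p-1)\,\mathbb E|X|^{p'}=2(p-1).$$

*Small values.* We have $\frac{n+p-1}{m_n}-\frac{n+p}{m_{n+1}}=\frac{p-2}{m_n}$. Together with (1), this gives
$$\sum_{n\ge n_0}\frac1{m_n}=\frac{n_0+p-1}{(p-2)\,m_{n_0}}\le2\,m_{n_0}^{p'-2}.$$
The $X''_z$ are orthogonal and $p'<2$. Therefore
$$\sum_i\mathbb E\Big(\sum_zG_i(z)X_z''\Big)^2\le\mathbb E\Big[X^2\sum_{n:\,m_n\ge|X|}\frac1{m_n}\Big]\le2\,\mathbb E|X|^{p'}=2 .$$

Both series converge in $L^1$. By Cauchy–Schwarz in $i$, the limit $F$ has $\mathbb E\|F\|\le2(p-1)+\sqrt{2p}\le3p$. It satisfies $\operatorname{div}F=g$ for almost every $\theta$. ∎

### B.2. A Maximal Inequality

Let $p\ge2$. Constants $c,C>0$ now depend only on $p$. Put
$$Q_j=\{z\in\mathbb Z^p:|z|_\infty\le2^j\},\qquad a_j=2^{j(p-1)},\qquad \varphi_j(z)=\min\big(1,(2-2^{-j}|z|_\infty)^+\big).$$
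With $X_z=g(x+z\cdot\theta)$, define
$$Y_j=a_j^{-1}\sum_z\varphi_j(z)X_z,\qquad Y^*(g)=\sup_{j\ge0}|Y_j| .$$
If $\operatorname{div}F=g$, summation by parts gives
$$|Y_j|\le2^{-jp}\sum_{z\in Q_{j+1}}\sum_i|F_i(x+z\cdot\theta)|.$$
For any measure-preserving action of $\mathbb Z^p$, the supremum of the cube averages is of weak type $(1,1)$, with a constant depending only on $p$ (Wiener, 1939). So, for every $\theta$,
$$\lambda\{x:Y^*(g)\ge t\}\le C\,W_\theta(g)/t.\tag{2}$$

### B.3. Lower Bound

Let $p\ge3$. We prove that every mean-zero $g\in L^{p'}$ satisfies
$$\mathbb P\big(W_\theta(g)\ge c\|g\|_{p'}\big)\ge c.\tag{3}$$
Normalize $\|g\|_{p'}=1$. We will fix $\epsilon\in(0,1)$ and then $t>1$, both depending only on $p$.

If $\mathbb E[|X|^{p'}\mathbf 1_{|X|\le t}]\ge\frac12$, then $W_\theta(g)\ge\frac12\|g\|_1\ge\frac14t^{1-p'}$ for every $\theta$, and (3) holds. So assume $\mathbb E[|X|^{p'}\mathbf 1_{|X|>t}]\ge\frac12$. We look for a scale at which one large value dominates $Y_j$.

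*A large value occurs.* Let $j(z)$ be the least $j$ with $z\in Q_j$, and let $E_z=\{|X_z|>t\,a_{j(z)}\}$. Since $|Q_j|$ is comparable to $a_j^{p'}$, the sum $\sigma=\sum_z\mathbb P(E_z)$ is comparable to $\mathbb E[(|X|/t)^{p'}\mathbf 1_{|X|>t}]$. Thus
$$c\,t^{-p'}\le\sigma\le C\,t^{-p'}.$$
By pairwise independence, $\mathbb P(\bigcup_zE_z)\ge\sigma-\sigma^2$.

*It is isolated.* Consider the event that some $E_z$ occurs together with $|X_{z'}|>\epsilon t\,a_{j(z)}$ for some $z'\ne z$ in $Q_{j(z)+1}$. By pairwise independence and Markov's inequality, it has probability at most $C\sigma(\epsilon t)^{-p'}$.

*The rest is small.* Let $S_j=a_j^{-1}\sum_z\varphi_j(z)X_z\mathbf 1_{|X_z|\le\epsilon ta_j}$. Since $\mathbb EX=0$,
$$|\mathbb ES_j|\le C\,a_j^{p'-1}\,\mathbb E\big[|X|\mathbf 1_{|X|>\epsilon ta_j}\big]\le C(\epsilon t)^{1-p'}.$$
Since $p'<2$, summing a geometric series gives
$$\sum_j\operatorname{Var}S_j\le C\,\mathbb E\Big[X^2\sum_{j:\,\epsilon ta_j\ge|X|}a_j^{p'-2}\Big]\le C(\epsilon t)^{2-p'}.$$
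So the probability that $|S_j-\mathbb ES_j|>t/4$ for some $j$ is at most $C\epsilon^{2-p'}t^{-p'}$.

Choose $\epsilon$ so that this last bound is at most $\sigma/4$. Then choose $t$ so that $\sigma+C(\epsilon t)^{-p'}\le\frac12$ and $C(\epsilon t)^{1-p'}\le t/4$. With probability at least $\sigma/4$, some isolated $E_z$ occurs and all $|S_j|\le t/2$. For $j=j(z)$ we then have $Y_j=X_z/a_j+S_j$, so $Y^*(g)\ge t/2$.

By Fubini, with probability at least $\sigma/8$ over $\theta$ we have $\lambda\{Y^*(g)\ge t/2\}\ge\sigma/8$. Now (2) gives (3), and hence the lower bound in Theorem 3.2.

Finally, let $g\notin L^{p'}$, and let $g_n$ be its convolutions with the Fejér kernels. Convolution commutes with $\operatorname{div}$, so $W_\theta(g_n)\le W_\theta(g)$. By Fatou's lemma, $\|g_n\|_{p'}\to\infty$. So (3) gives $\mathbb P(W_\theta(g)=\infty)\ge c$, and the zero-one law makes this probability $1$. ∎

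### B.4. Two Translations

It suffices to treat $p=2$. Suppose that $W_\theta(g)<\infty$ almost surely for every $g$ in the Banach space $C_0$ of continuous mean-zero functions. By (2), the sets
$$\{g\in C_0:\mathbb P(Y^*(g)\le M)\ge3/4\},\qquad M\in\mathbb N,$$
cover $C_0$. They are closed, because $Y^*$ is lower semicontinuous in $g$. By Baire's theorem one of them contains a ball. Since $Y^*$ is a seminorm, there is $M'$ such that
$$\mathbb P(Y^*(h)\le M')\ge1/2\qquad\text{for all }h\in C_0\text{ with }\|h\|_\infty\le2.\tag{4}$$

Replace the $X_z$ by independent signs. As $a_j=2^j$, the variables $Y_j$ then converge in law to a nondegenerate Gaussian. By Kolmogorov's zero-one law, $\limsup_jY_j=\infty$ almost surely. Fix $j_0$ such that $\max_{j\le j_0}Y_j>M'+1$ with probability at least $0.9$.

Let $h_N$ take independent random signs on the cubes of side $1/N$. As $N\to\infty$, the points $x+z\cdot\theta$, $z\in Q_{j_0+1}$, lie in distinct cubes with probability tending to $1$, and $\int h_N\to0$ in probability. So, for large $N$, some realization of $h_N-\int h_N$ has $\max_{j\le j_0}Y_j>M'+\frac12$ with probability at least $0.8$. A sufficiently fine mollification of it contradicts (4).

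Hence some $g\in C_0$ has $W_\theta(g)=\infty$ with positive probability, and so almost surely. Scale it so that $\|g\|_\infty\le\frac12$, and take $f=1-g$. ∎

## Appendix C. Small Flows

### C.1. From Words to Flows

Number the bits $t=1,\dots,bd$ in the autoregressive order. If bit $t$ is the $l$-th binary digit of coordinate $j$, put $u_t=2^{-l}e_j$. A *dictionary of length $\ell$* is a list of compositions of at most $\ell$ moves, the $t$-th of which is the translation by some $\tilde u_t$ within $2\eta$ of $u_t$. Up to reordering, a dictionary does not depend on the target.

**Lemma C.1.** *A dictionary of length $\ell$ yields the flows of Theorem 3.4. They are exact if $\tilde u_t=u_t$ for all $t$.*

*Proof.* Let $\rho_t$ be the density under which the first $t$ bits follow the target and all other digits are uniform. Then $\rho_0=1$ and $\rho_{bd}=f_{\rm term}$. Put
$$g_t=(\rho_{t-1}-\rho_t)\,\mathbf 1_{\{\text{bit }t=0\}}.$$
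Adding or subtracting $u_t$ flips bit $t$. If that bit is $0$ at $s$, then $s+u_t$ agrees with $s$ in all other digits, and $\rho_t(s)+\rho_t(s+u_t)=2\rho_{t-1}(s)$. Hence
$$\rho_{t-1}-\rho_t=g_t-g_t(\cdot-u_t),\qquad\|g_t\|_1\le\tfrac12 .$$

Route each $g_t$ along the $t$-th word by Lemma A.1, and let $F$ be the sum. Then $\|F\|\le bd\ell/2$. Since $g_t$ is constant on cells,
$$\|g_t(\cdot-\tilde u_t)-g_t(\cdot-u_t)\|_1\le2d\,2^b\cdot2\eta\,\|g_t\|_1 .$$
Summing over $t$ gives $\|1-f_{\rm term}-\operatorname{div}F\|_1\le bd^22^{b+1}\eta=\varepsilon$, so Theorem 2.1 applies. The flow consists of at most $bd\ell$ transported copies of the $g_t$, and each $g_t$ is computed from at most $bd$ conditional probabilities. ∎

### C.2. Proof of Theorem 3.4

**Lemma C.2** (Covering). *Let $Z\subset\mathbb Z^p$ be finite and $0<r\le1$, with $|Z|r^d\ge2^d$. With probability at least $1-2^{1-d}$, every point of $\mathbb T^d$ is within $r$ of some $z\cdot\theta$ with $z\in Z-Z$.*

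*Proof.* Let $U$ be the union of the cubes of side $r$ centered at the points $z\cdot\theta$, $z\in Z$. The number of these cubes containing a uniform point $x$ is a sum of pairwise independent indicators, with mean $|Z|r^d$. By Chebyshev's inequality, $\mathbb E\lambda(U^c)\le2^{-d}$. By Markov's inequality, $\lambda(U)>\frac12$ with the stated probability. In that case $U$ meets $U+v$ for every $v$. ∎

*Part (a).* Apply Lemma C.2 to the first $\ell$ translations, with $Z=\{0,1\}^\ell$ and $r=\eta$. This gives a dictionary of length $\ell$.

*Part (b).* Use the first $d$ translations and put $M=\lceil18\gamma d^{3/2}/\eta\rceil$. Apply Lemma C.2 with $Z=\{1,\dots,2M\}^d$ and $r=1/M$. Round $\theta$ to dyadic rationals $\bar\theta$ with error at most $1/(2dM^2)$. Every point of the torus is then within $2/M$ of some $z\cdot\bar\theta$ with $|z|_\infty\le2M$. Consider the lattice
$$\Lambda=\{(z/M^2,\ z\cdot\bar\theta+y):z,y\in\mathbb Z^d\}\subset\mathbb R^{2d}.$$

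Every $(v,v')\in\mathbb R^{2d}$ is within $3/M$ of $\Lambda$ in the $\ell^\infty$ norm. To see this, take $z_0$ nearest to $M^2v$, and apply the covering property to $v'-z_0\cdot\bar\theta$.

The last successive minimum of a lattice is at most twice its Euclidean covering radius. So $\mathrm{SIVP}_\gamma$ returns $2d$ independent vectors of length at most $6\gamma\sqrt{2d}/M$. Express $(0,u_t)$ in these vectors and round the coefficients. This gives a point of $\Lambda$ within $D=9\gamma d^{3/2}/M$ of $(0,u_t)$. Its integer vector $z$ satisfies
$$|z|_1\le\sqrt d\,M^2D=9\gamma d^2M,\qquad \|z\cdot\theta-u_t\|_\infty\le D+\frac{|z|_1}{2dM^2}\le2D\le\eta .$$
These vectors form a dictionary of length $O(\gamma^2d^{7/2}/\eta)$. ∎

### C.3. Finite Precision

Put $T=\lceil(2+bd\ell)/\varepsilon\rceil$. Round $\theta$ to dyadic rationals with error at most $\min(\eta/\ell,\delta/T)$. The words above are still a dictionary for the rounded translations, whose flow depends only on the leading digits of the state.

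Run this flow for at most $T$ moves, simulate its random choices with total error $\varepsilon$, and return the final cell. This is a procedure in the sense of Definition 3.5. Its size is that of the lattice solver plus $\mathrm{poly}(S,b,d,T)$. Its error is at most $3\varepsilon+2^{1-d}$ plus the failure probability of the solver.

## Appendix D. Computational Non-Ergodicity

### D.1. Proof of Theorem 3.6

Given a matrix $V\in\mathbb Z_q^{p\times d}$ with rows $V_i$, put
$$\theta_i=(V_i+\omega_i)/q,$$
where the $\omega_i$ are independent and uniform on $[0,1)^d$. The digits of $\theta_i$ are those of $V_i$ followed by fair coins. If $V$ is uniform, then so is $\theta$.

*A planted law.* Let the first $k$ columns of $V$ form a uniform matrix $B$. For $j>k$, let column $j$ be $B\sigma_j+e_j$, where all entries of $\sigma_j\in\mathbb Z^k$ and $e_j\in\mathbb Z^p$ are independent with law $\chi_k$. Let $\nu$ be the output law of the procedure on these translations.

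*The law $\nu$ is spread out.* Let $L$ be the $d\times k$ integer matrix whose first $k$ rows form the identity and whose other rows are the $\sigma_j$. Then $H=L\,\mathbb T^k$ is a subgroup of $\mathbb T^d$. Each $\theta_i$ is within $(k+1)/q$ of the point $LB_i/q$ of $H$. Hence $z\cdot\theta$ is within $\delta$ of $H$ whenever $|z|_1\le T$.

The map $L$ is $k^2$-Lipschitz for the $\ell^\infty$ norms. Put $N=k^2/(2\delta)=4d2^bk^2$. The image under $L$ of the grid of mesh $1/N$ is a $\delta$-net $\mathcal N$ of $H$ with at most $N^k$ points.

If the procedure returns a cell $Q$, it follows that
$$s_1\in Q-h+[-3\delta,3\delta]^d\qquad\text{for some }h\in\mathcal N .$$
The net is independent of $s_1$. Therefore
$$\nu(Q)\le N^k(2^{-b}+6\delta)^d\le e\,N^k\,2^{-bd}=e^K\lambda(Q).$$

*It is indistinguishable from $\mu$.* For $k\le j\le d$, let $\mu_j$ be the output law when columns $k+1,\dots,j$ are planted and the others are uniform. Then $\mu_k=\mu$ and $\mu_d=\nu$.

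Given an LWE challenge $(B,y)$, build $V$ as follows. Take $B$ as its first $k$ columns, plant columns $k+1,\dots,j-1$ with fresh secrets, take $y$ as column $j$, and draw the rest uniformly. Run the procedure and apply the test $A$. This circuit has size $O(R)+\mathrm{poly}(p,d,\log q)$ and advantage $|\mu_j(A)-\mu_{j-1}(A)|$. Sum over $j$. The argument is the same for quantum circuits. ∎

### D.2. Proof of Theorem 3.7

(1)⇒(3). Apply Theorem 3.4(b) and Section C.3 with $\varepsilon=1/20$, repeating the solver to make its failure probability small.

(3)⇒(2). The uniform laws on $[0,\frac12)^d$ are autoregressive and informative.

(2)⇒(1). The procedure passes a test $A_d$ with probability at least $1/3$, where $\lambda(A_d)\le e^{-d^c}$ and we may assume $c\le1$. Given $k$, take $d=k^{\lceil2/c\rceil}$ and the least $q$ allowed in Theorem 3.6. Then $q\ge k^2$ is polynomial in $k$, and $K=O(k\log k)$. Hence $\nu(A_d)\le e^{K-k^2}\to0$. Theorem 3.6 gives a polynomial-size LWE distinguisher with advantage at least $1/(4d)$, and Theorem 2.2(a) applies. ∎

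### D.3. Proof of Corollary 3.8

(a) Let $q$ be the least power of two above $d^2T/\delta$, so that $\log q=O(\log(dT))$. Put $k=\lceil C\log R\log q\rceil$ for a large constant $C$.

If $k\ge d$, the claim follows from $I\le bd\log2$. Otherwise Theorem 3.6 applies, with a distinguisher of size $R^{O(1)}$. For large $C$, strong LWE bounds its advantage by $1/(4d)$. So $\frac13\le e^{K-I}+\frac14$, and $I\le K+\log12=O(k\log d)$.

(b) Combine Theorem 2.2(b), Theorem 3.4(b) and Section C.3. They give
$$\log T=O\Big(\frac d\beta\log\beta+\log d\Big),\qquad \log R=O(\beta+\log T).$$
In the stated range of $\beta$, these are the claimed bounds. ∎

### D.4. Proof of Corollary 3.9

The mixing bound is the abelian case of Alon & Roichman (1994). The nontrivial eigenvalues of the uniform policy are $\frac1p\sum_i\cos(2\pi\xi\cdot\theta_i)$, for $\xi\in\mathbb Z_q^d\setminus\{0\}$. By Hoeffding's inequality, all of them have modulus at most $\frac12$, except with probability $2q^de^{-p/8}\le2e^{-d}$.

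The points $x-z\cdot\theta$, $z\in\{0,1\}^p$, are pairwise independent on $\mathbb G_q$, since any two such $z$ differ by $\pm1$ in some coordinate. Repeat the proof of Lemma C.2 with single points in place of cubes. Except with probability $2q^d2^{-p}\le2^{1-d}$, every grid point equals $z\cdot\theta$ for some $z\in\{-1,0,1\}^p$. The $u_t$ are grid points, so Lemma C.1 gives exact flows.

In Section D.1, take $\omega_i=0$. A coordinate of $s_1$ falls in an interval of length $2^{-b}+6\delta$ with probability at most $2^{-b}+7\delta$. Since $(1+7\delta2^b)^d\le e$, the bound on $\nu$ is unchanged. ∎

### D.5. Proof of Corollary 3.10

For $z=\sum_{i<n}z_iX^i\in\mathcal R$, the translation by $z\theta$ is the product over $i$ of the conjugates by $J^i$ of the translations by $z_i\theta$. After cancellation, this is a word of length at most $|z|_1+2n$.

Since $\mathcal R$ is a domain, $z\theta$ is uniform for $z\ne0$. So Lemma C.2 applies with $r=\eta$ to the set of $z$ with coefficients in $\{1,\dots,\lceil(2/\eta)^m\rceil\}$. This gives a dictionary of the stated length.

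For the lower bound, plant $V=(a,\ a\sigma_2+e_2,\ \dots,\ a\sigma_m+e_m)$ and put $\theta=(V+\omega)/q$. Then $\theta$ is within $(n+1)/q$ of the subtorus
$$H=\{(y,\sigma_2y,\dots,\sigma_my):y\in\mathbb T^n\}.$$
This subtorus is invariant under the isometry $J$, and its parametrization is $n^2$-Lipschitz. After at most $T$ moves, the state is therefore within $\delta$ of $J^js_1+H$ for one of $2n$ values of $j$.

Each $J^js_1$ is uniform, so the count in Section D.1 gives $\nu\le2n\,e^K\lambda$. The hybrid argument runs over the $m-1$ planted blocks and uses one Ring-LWE challenge at each step. ∎
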